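\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array,float}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\distH}{d_{\mathrm H}}
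\newcommand{\Bbin}{\mathcal B}
\newcommand{\Jinv}{\mathcal J}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{Target-Dependent Local Verification:\\ Generic Targets and Containers for Common-Test Fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed-layout local verification, a proof of length $P$ certifies each bit of a target $M\in\bits^K$ under corruption, and the profile $S$ of local tests may depend on $M$. Li bounded $H(M\mid S)$ by a quantity that ignores the distribution of $M$. We ask how the largest achievable value $\Delta_P(M)$ of $H(M\mid S)$ depends on that distribution. The alphabet, the number $q$ of adaptive queries, the positive corruption radius, and the completeness--soundness gap are fixed.

The uniform target maximizes $\Delta_P$ up to $\log_2\ee$ bits, and its value can be polynomial in $K$ when $P=K$. Generic redundancy reduces it drastically. Let
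\[
  \Lambda=(1+P/K)\log_2P,
\]
and suppose $P\le K^{1+x}$ for a small constant $x>0$ depending on the fixed parameters. If $M$ consists of uniform data followed by a random degree-$d$ checksum of $\Omega(K)$ bits, then with high probability every set of targets that shares a test profile has $\F_2$-rank $O(\Lambda)$. Consequently $\Delta_P(M)=O(\Lambda^{1/d})$ for fixed $d$, and $\Delta_P(M)\le\log_2\Lambda+O(1)$ for an unrestricted random checksum.

For positive soundness error, sufficiently many queries, and sufficiently small radius, we prove a converse: every set of rank at most $\Lambda/\log_2^{O(1)}(2+P/K)$, up to a constant factor, shares a test profile. In this regime, at length $P=K(\log_2K)^c$, a random linear code of fixed rate in $(0,1)$ has $\Delta_P=(\log K)^{c+1-o(1)}$, and a random unrestricted checksum of the same rate has $\Delta_P=(c+1+o(1))\log_2\log_2K$.

The main tool is a container theorem. In the above range of $P$, there are $2^{O((K+P)\log P)}$ sets of size $2^{\eps K}$ such that every common-test fiber has half of its elements in one of them. It also gives space lower bounds for error-correcting data structures that exceed the cost of tabulating all answers.
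\end{abstract}

\section{Introduction}

\subsection{The distribution of the target}

Li~\cite{Li2026} introduced a model of local verification in which information about a target $M\in\bits^K$ can be kept in two places. One is a proof word $\Pi(M)\in\Sigma^P$, which may be corrupted. The other is the \emph{selected-test profile} $S$, which specifies the local tests for each coordinate and may depend on $M$. The residual entropy $H(M\mid S)$ is the part of the target for which the proof is responsible. We write $\Delta_P(M)$ for its supremum over all schemes with proof length $P$, and call it the \emph{deficit} of $M$. Thus the tests must carry at least $H(M)-\Delta_P(M)$ bits about the target, and this is the infimum.

For nonadaptive tests with perfect completeness and $P\le K(\log K)^c$, Li proves that
\begin{equation}
  \Delta_P(M)\le K^{1-1/(a'+1)}(\log K)^{O(1)},
  \qquad a'=\left\lceil\frac{2q+1}{1-\beta}\right\rceil,
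  \label{eq:Li}
\end{equation}
where $q$ is the number of queries and $\beta$ is the soundness error~\cite[Theorem~5.1]{Li2026}. The proof finds a shattered set of coordinates in a \emph{common-test fiber}, that is, in a set of targets with the same profile. It then applies a lower bound for relaxed locally decodable codes (RLDCs).

The right-hand side of~\eqref{eq:Li} is the same for all target distributions. Any bound with this feature must be polynomial in $K$ once $q$ is large and the radius is small, since a uniform target can store polynomially many of its bits in an RLDC. This leaves a basic question.

\begin{quote}
\emph{Which target distributions let the proof carry the most information, which let it carry the least, and what happens for a typical one?}
\end{quote}

A target drawn from a code has less entropy than a uniform one, and its parity checks might appear to help the verifier. We show that generic redundancy has the opposite effect. With a near-linear proof, the tests for a generic target must identify it up to polylogarithmically many candidates.

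\subsection{Main results}

All results concern a fixed alphabet, a fixed number $q$ of possibly adaptive queries, a fixed radius $\rho>0$, and fixed completeness $\alpha$ and soundness error $\beta<\alpha$. Put
\begin{equation}
  a=\left\lfloor\frac{q}{1-\beta/\alpha}\right\rfloor,
  \qquad
  \Lambda=\left(1+\frac PK\right)\log_2P.
  \label{eq:a-Lambda}
\end{equation}
Our sharp upper bounds hold when $P^{1-1/a}$ is at most a small constant times $K$. This range contains all near-linear lengths.

Proposition~\ref{prop:uniform} shows that the uniform target has the largest deficit, up to $\log_2\ee$ bits. Theorem~\ref{thm:first-count} shows that, at every proof length, replacing $r$ coordinates by a uniformly random function of the others lowers the deficit by $r$, or to zero if $r$ is larger, up to an error $O(\log KP)$. Both are proved by direct counting. They say nothing useful about linear codes, and their error term hides the true value for random checksums.

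Theorem~\ref{thm:containers} is the structural result that goes further. Although a profile consists of $2K$ randomized branches, in the stated range a description of only $O((K+P)\log P)$ bits confines half of its fiber to a set of size $2^{\eps K}$.

Theorem~\ref{thm:main} applies this to $M=(u,g(u))$, where $u$ is uniform and $g$ is a random polynomial map of degree at most $d$ over $\F_2$ with $\Omega(K)$ output bits. With high probability every fiber has rank $O(\Lambda)$. Conversely, if $\beta>0$, $q$ is a sufficiently large constant, and $\rho\le1/256$, Theorem~\ref{thm:construction} shows that \emph{every} set of rank at most
\[
  \Lambda^-=\frac{c_0\Lambda}{\log_2^\kappa(2+P/K)}
\]
can share one profile. Here $c_0$ and $\kappa$ are absolute constants. For these targets, rank therefore decides which sets are fibers, up to a factor polylogarithmic in the \emph{overhead} $P/K$. When $P=O(K)$, the factor is constant.

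For example, take the parameters of Theorem~\ref{thm:construction}, a fixed rate in $(0,1)$, and $P=K(\log_2K)^c$. Then with high probability
\begin{equation}
  \Delta_P(M)=
  \begin{cases}
    (\log K)^{c+1-o(1)} & \text{for a random linear code},\\
    (\log K)^{(c+1)/d-o(1)} & \text{for a random checksum of fixed degree }d,\\
    (c+1+o(1))\log_2\log_2K & \text{for an unrestricted random checksum}.
  \end{cases}
  \label{eq:headline}
\end{equation}
Proposition~\ref{prop:hardest} shows that the last value is asymptotically the smallest possible among targets of min-entropy at least $\log_2\Lambda$.

Corollary~\ref{cor:data} concerns error-correcting data structures. Evaluating one output of a random linear map $\F_2^L\to\F_2^K$ needs only $K$ bits of space and one probe in the absence of noise. With $q$ probes, a constant noise rate, and permission to abort, it needs space
\[
  \Omega\!\left(\min\left\{\frac{KL}{\log K},\ K^{1+1/(2q-1)}\right\}\right)
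\]
whenever $C\log K\le L\le K$, for a suitable constant $C$.

\subsection{Relation to prior work}

The model and its fibers are due to Li~\cite{Li2026}, whose paper is the closest earlier work. RLDCs were introduced and first constructed by Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan~\cite{BGHSV2006}; see also Asadi and Shinkar~\cite{AsadiShinkar2021}. Lower bounds were proved by Gur and Lachish~\cite{GurLachish2021}, by Dall'Agnol, Gur, and Lachish~\cite{DGL2023}, and by Goldberg, Gur, and Saraogi~\cite{GGS2026}. The last three authors recently obtained length $k^{1+\Omega(1/q)}$ for adaptive decoders with two-sided error~\cite{GGSadaptive2026}. Inserting that result into Li's reduction extends the scope of~\eqref{eq:Li}. No RLDC lower bound used in this way can give~\eqref{eq:headline}, because the reduction applies equally to the uniform target.

Section~\ref{sec:sampling} builds on these papers. We use their strategy of sampling the proof and enumerating the values of heavily queried positions. Weighting positions over all branches of a decision tree is from~\cite{DGL2023}. The choice of good thresholds and the use of Janson's inequality are from~\cite{GGS2026}. Inverse-probability weighting is the Horvitz--Thompson estimator used in~\cite{GGSadaptive2026}; Section~2.3 of that paper also describes Carenini's use of lower tails alone for two-sided testers, an idea related to our treatment of soundness. We need an estimator that is a linear combination of local conditions, which the capped estimator of~\cite{GGSadaptive2026} is not, so we give a complete proof.

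The new step is to sparsify these estimators jointly over all coordinates. Sampling tests separately for each coordinate, as in the randomness reductions of Newman~\cite{Newman1991} and Goldreich and Sheffet~\cite{GoldreichSheffet2010}, retains $O(KP)$ tests. We retain $O(K+P)$ local conditions in total. This is too few to verify the individual coordinates, but enough to locate the target approximately. The term \emph{container} follows~\cite{BMS2015,SaxtonThomason2015}; we do not use the theorems of those papers.

The construction combines the polynomial encoding of inner products from Aaronson and Wigderson~\cite{AaronsonWigderson2009}, shared tables of linear forms in the manner of Lupanov~\cite{Lupanov1956}, and quasilinear PCPs of proximity~\cite{BenSassonSudan2008,Dinur2007}.

Error-correcting data structures were introduced by de Wolf~\cite{deWolf2009}. Chen, Grigorescu, and de Wolf~\cite{CGW2010} defined the relaxed version and showed that, for every $\eta>0$, every problem with $K$ Boolean queries has a constant-probe structure of size $O(K^{1+\eta})$. Counting bounds for noiseless data structures, such as Miltersen's~\cite{Miltersen1993}, cannot exceed $K$. For $L$ bits of data, the RLDC bounds give $L^{1+\Omega(1/q)}$, which is below $K$ when $L$ is small. We know of no earlier bound above $K$ in that setting, and of no earlier study of how the deficit depends on the target distribution.

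\subsection{Organization}

Section~\ref{sec:model} fixes the model and states the results we quote. Section~\ref{sec:uniform} contains the two direct counting arguments. Section~\ref{sec:sampling} builds scores from a sample of the proof, and Section~\ref{sec:containers} turns them into containers. Section~\ref{sec:construction} verifies sets of small rank. Section~\ref{sec:generic} treats generic targets and data structures, and Section~\ref{sec:scope} discusses boundary cases and open problems.

\section{Model and coding input}\label{sec:model}

Logarithms are to base two unless written $\ln$. We identify $\bits$ with $\F_2$, and the rank of a set of vectors is the dimension of its $\F_2$-span. We write $h_2$ for the binary entropy function and $\Bbin_j(d)=\sum_{i\le d}\binom ji$.

\subsection{Verification schemes and the deficit}

Fix an alphabet $\Sigma$ of size $A\ge2$, an integer $q\ge1$, and constants $0<\rho<1$ and $0\le\beta<\alpha\le1$. Implicit constants may depend on these parameters and on others declared fixed, but never on $K$ or $P$. We always assume $P\ge2$.

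A \emph{branch} is a randomized algorithm that makes at most $q$ adaptive queries to a word $z\in\Sigma^P$ and then accepts or rejects. A \emph{profile} $s$ specifies a branch for every coordinate $i\in[K]$ and claim $b\in\bits$. Write $\acc^s_{i,b}(z)$ for its acceptance probability. A word $\pi\in\Sigma^P$ is a \emph{valid proof} of $m\in\bits^K$ under $s$ if, for all $i$,
\begin{align}
  \acc^s_{i,m_i}(\pi)&\ge\alpha,
  \label{eq:completeness}\\
  \acc^s_{i,1-m_i}(z)&\le\beta
  \qquad\text{whenever }\distH(z,\pi)\le\rho P.
  \label{eq:soundness}
\end{align}
A \emph{scheme} for $M$ consists of a map $\Pi:\bits^K\to\Sigma^P$ and a discrete random profile $S$, jointly distributed with $M$, such that $\Pi(m)$ is a valid proof of $m$ under $s$ for every $(m,s)\in\supp(M,S)$. This is the model of~\cite{Li2026}, including its adaptive and imperfectly complete variants. The \emph{deficit} is
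\begin{equation}
  \Delta_P(M)=\sup H(M\mid S),
  \label{eq:deficit}
\end{equation}
where the supremum is over schemes of length $P$.

\subsection{Verifiable sets and patterns}

Call $F\subseteq\bits^K$ \emph{$P$-verifiable} if there is one profile under which every element of $F$ has a valid proof. Singletons and subsets of verifiable sets are verifiable. So are translates: for $F+v$, exchange the two branches at each coordinate with $v_i=1$.

Every common-test fiber $F_s=\{m:\Pr[M=m,S=s]>0\}$ is verifiable. Hence
\begin{equation}
  \Delta_P(M)\le\max\{\log|F|:F\subseteq\supp(M)\text{ is $P$-verifiable}\}.
  \label{eq:max-fiber}
\end{equation}
In the other direction, a partition of $\supp(M)$ into verifiable sets gives a scheme in which $S$ is a function of the part containing $M$.

A \emph{pattern} $e$ is an assignment of symbols to a set $\dom(e)\subseteq[P]$ of at most $q$ positions. We write $z\models e$ if $z$ extends $e$. The number of patterns is
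\[
  D\le(AP+1)^q.
\]
View a branch as a random decision tree that never repeats a query. Let $w(e)$ be the probability that the tree has an accepting leaf whose path is the pattern $e$. Then
\begin{equation}
  \acc(z)=\sum_{e:\,z\models e}w(e),
  \qquad
  \sum_ew(e)\le W:=A^q.
  \label{eq:patterns}
\end{equation}

\subsection{Quoted results}

\paragraph{Janson's inequality~\cite{Janson1990}.}
Let $R$ contain each element of $[P]$ independently with probability $p$. Given sets $B_1,\ldots,B_n\subseteq[P]$, not necessarily distinct, and weights $c_j\ge0$, put
\[
  X=\sum_jc_j\mathbf 1[B_j\subseteq R],
  \qquad
  \Gamma=\sum_{(j,l):\,B_j\cap B_l\ne\emptyset}c_jc_l\,p^{|B_j\cup B_l|}.
\]
The second sum is over ordered pairs and includes $j=l$. For $\gamma>0$,
\begin{equation}
  \Pr[X<\E X-\gamma]\le\exp\!\left(-\frac{\gamma^2}{2\Gamma}\right).
  \label{eq:janson}
\end{equation}
The weighted form follows from the unweighted one by repeating sets, scaling, and approximating; empty sets contribute only a constant to $X$. Expanding the variance also gives $\operatorname{Var}X\le\Gamma$.

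\paragraph{Short PCPs of proximity~\cite{Dinur2007,BenSassonSudan2008}.}
For every Boolean circuit of size $n$, inputs included, there is a nonadaptive verifier that makes $O(1)$ queries to an input word and to a binary proof of length $O(n\log^{O(1)}(2n))$. A satisfying input has a proof that is always accepted. An input at relative distance more than $1/16$ from all satisfying inputs is accepted with probability at most $1/2$, whatever the proof. The constants are absolute.

\paragraph{Polynomials on a large set~\cite{KeevashSudakov2005,BHL2012}.}
If $Y\subseteq\F_2^k$ has at least $2^j$ elements, then the restrictions to $Y$ of the polynomials of degree at most $d$ form a space of dimension at least $\Bbin_j(d)$.

\section{The uniform target and a first count}\label{sec:uniform}

Let $U_K$ be uniform on $\bits^K$, and let $\Delta_P^*$ be the maximum of $\log|F|$ over all $P$-verifiable $F\subseteq\bits^K$.

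\begin{proposition}[The uniform target has the largest deficit]\label{prop:uniform}
For every $M$,
\begin{equation}
  H(M)-K+\Delta_P^*-\log\ee\le\Delta_P(M)\le\Delta_P^*.
  \label{eq:uniform}
\end{equation}
In particular, $\Delta_P(M)\le\Delta_P(U_K)+\log\ee$.
\end{proposition}

\begin{proof}
The upper bound is~\eqref{eq:max-fiber}. For the lower bound we use the standard covering by random translates. Let $F$ be a largest verifiable set, and let $v_1,v_2,\ldots$ be independent uniform vectors. Let $j(m)$ be the least $j$ with $m\in F+v_j$. Its expectation is $2^K/|F|$ for every $m$, so we can fix the vectors to make $\E_M\,j(M)\le2^K/|F|$.

A positive integer random variable of mean at most $t$ has entropy at most $\log(\ee t)$. The partition by $j(m)$ therefore gives a scheme with $I(M;S)\le K-\Delta_P^*+\log\ee$.
\end{proof}

\begin{theorem}[A random checksum at every proof length]\label{thm:first-count}
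Let $K=k+r$, let $g:\F_2^k\to\F_2^r$ be a uniformly random function, and let $M=(U_k,g(U_k))$. With probability at least $1-2^{-K}$ over $g$, for all $P$,
\begin{equation}
  \Delta_P(M)=\max\{\Delta_P(U_K)-r,\,0\}\pm O(\log(KP)).
  \label{eq:first-count}
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:uniform} gives the lower bound and lets us replace $\Delta_P(U_K)$ by $\Delta_P^*$.

For a profile $s$, let $\overline F_s$ be the set of all targets with a valid proof under $s$. It is determined by the $4K$ sets
\[
  \{z:\acc^s_{i,b}(z)\ge\alpha\},
  \qquad
  \{z:\acc^s_{i,b}(z)\le\beta\}.
\]
By~\eqref{eq:patterns}, each is cut out by a halfspace from the fixed collection of $A^P$ vectors $(\mathbf 1[z\models e])_e\in\mathbb R^D$. Halfspaces have VC dimension $D+1$. The Sauer--Shelah bound~\cite{Sauer1972} thus leaves at most $2^T$ distinct sets $\overline F_s$, where $T=4K(D+1)\log(A^P+1)$.

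For a fixed $\overline F_s$, the number of its elements on the graph of $g$ is a sum of independent indicators, with mean at most $2^{\Delta_P^*-r}$. Put
\[
  t=\max\{6\cdot2^{\Delta_P^*-r},\ T+K+P\}.
\]
By Chernoff's bound, this number reaches $t$ with probability at most $2^{-t}$. A union bound over the sets $\overline F_s$ and over $P\ge2$ has total at most $2^{-K}$. Outside this event,~\eqref{eq:max-fiber} gives $\Delta_P(M)\le\log t$, and $\log(T+K+P)=O(\log(KP))$.
\end{proof}

Under the hypotheses of~\eqref{eq:Li}, a random checksum of $o(K)$ bits thus suffices to reduce the deficit to $O(\log K)$. The count is too large for a random linear code, however, which has only $O(K^2)$ bits of randomness. The next two sections replace the exponent $T$ by $O((K+P)\log P)$.

\section{Linear scores from a sample of the proof}\label{sec:sampling}

With $a$ as in~\eqref{eq:a-Lambda}, define
\begin{equation}
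  \alpha'=\alpha\left(1-\frac q{a+1}\right),
  \qquad
  \gamma=\frac{\alpha'-\beta}4,
  \qquad
  \theta=\alpha'-\gamma.
  \label{eq:threshold}
\end{equation}
We have $a\ge q$ and $q/(a+1)<1-\beta/\alpha$. Hence $0<\gamma\le1/4$, $0<\theta\le1$, and $\theta-\gamma=\beta+2\gamma$.

We first consider one branch, with weights $w$. Let $0<p\le1$, $0<\zeta\le1/2$, and $\lambda=\zeta p$. For $j\in[P]$ and integers $t\ge0$, put
\[
  \mu(j)=\sum_{e:\,j\in\dom(e)}w(e),
  \qquad
  Z_t=\{j:\mu(j)\ge\lambda^t\}.
\]
These sets increase with $t$, and~\eqref{eq:patterns} gives
\begin{equation}
  |Z_t|\le qW\lambda^{-t}.
  \label{eq:kernel-size}
\end{equation}
They depend on the branch but not on the proof word. Call a pattern $e$ \emph{$t$-good} if
\begin{equation}
  |\dom(e)\cap(Z_{t+l}\setminus Z_t)|\le l-1
  \qquad\text{for all }l\ge1.
  \label{eq:good}
\end{equation}
The following is the count of good boundaries from~\cite{GGS2026}.

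\begin{lemma}[Good thresholds]\label{lem:good}
Every pattern is $t$-good for at least $a+1-q$ values $t\in\{0,\ldots,a\}$.
\end{lemma}

\begin{proof}
Put $\psi(t)=t-|\dom(e)\cap Z_t|$. Condition~\eqref{eq:good} says that $\psi(t')>\psi(t)$ for all $t'>t$. Moreover,
\[
  \psi(0)\le0,
  \qquad
  \psi(t+1)\le\psi(t)+1,
  \qquad
  \psi(t)\ge t-q.
\]
For $v\in\{0,\ldots,a-q\}$, let $t_v$ be the largest $t$ with $\psi(t)\le v$. Then $t_v\le v+q\le a$ and $\psi(t_v)=v$. The values $t_v$ are therefore distinct, and $e$ is $t_v$-good for each of them.
\end{proof}

Let $R$ contain each position independently with probability $p$. Write $B_t(e)=\dom(e)\setminus Z_t$. For a set $\mathcal E$ of $t$-good patterns, put
\[
  X_t(\mathcal E)=\sum_{e\in\mathcal E}w(e)\,p^{-|B_t(e)|}\,\mathbf 1[B_t(e)\subseteq R].
\]
Its expectation is $w(\mathcal E)=\sum_{e\in\mathcal E}w(e)$.

\begin{lemma}[Concentration]\label{lem:concentration}
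For every set $\mathcal E$ of $t$-good patterns,
\begin{align}
  \Pr\bigl[|X_t(\mathcal E)-w(\mathcal E)|>\gamma\bigr]
  &\le\frac{2\zeta W}{\gamma^2},
  \label{eq:chebyshev}\\
  \Pr\bigl[X_t(\mathcal E)<w(\mathcal E)-\gamma\bigr]
  &\le\exp\!\left(-\frac{\gamma^2\lambda^{-t}}{4\zeta W}\right).
  \label{eq:lower-tail}
\end{align}
\end{lemma}

\begin{proof}
The quantity $\Gamma$ in~\eqref{eq:janson} is
\[
  \Gamma=\sum_{e,f\in\mathcal E:\ B_t(e)\cap B_t(f)\ne\emptyset}
  w(e)w(f)\,p^{-|B_t(e)\cap B_t(f)|}.
\]
Fix $e$, and list $B_t(e)$ as $j_1,j_2,\ldots$ in nonincreasing order of $\mu$. By~\eqref{eq:good}, $j_l\notin Z_{t+l}$, so $\mu(j_l)<\lambda^{t+l}$. If $j_l$ is the last element of this list that belongs to $B_t(f)$, then the intersection has at most $l$ elements. The sum of $w(f)p^{-|B_t(e)\cap B_t(f)|}$ over the relevant $f$ is consequently at most
\[
  \sum_lp^{-l}\mu(j_l)\le\lambda^t\sum_{l\ge1}\zeta^l\le2\zeta\lambda^t.
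\]
Thus $\Gamma\le2\zeta W\lambda^t$. Apply Chebyshev's inequality and~\eqref{eq:janson}.
\end{proof}

\begin{lemma}[Scores determined by a sample]\label{lem:scores}
For every $0<\delta<1$ there is a constant $C_1$ with the following property. Suppose that, under one profile, each $m\in F$ has a valid proof $\Pi(m)$. Then there are a random set $R\subseteq[P]$ and nonnegative weights $\widehat w_{i,b}(e)$, determined by $R$ and the profile, such that
\[
  \E|R|\le C_1P^{1-1/a},
  \qquad
  \E\sum_e\widehat w_{i,b}(e)\le W\quad\text{for all }i,b.
\]
Define the scores $\Phi_{i,b}(z)=\sum_{e:\,z\models e}\widehat w_{i,b}(e)$. For each $m\in F$ and $i\in[K]$, with probability at least $1-\delta$,
\begin{align}
  \Phi_{i,m_i}(\Pi(m))&\ge\theta,
  \label{eq:score-true}\\
  \Phi_{i,1-m_i}(z)&\le\theta-\gamma
  \qquad\text{for every $z$ with }z|_R=\Pi(m)|_R.
  \label{eq:score-false}
\end{align}
\end{lemma}

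\begin{proof}
Choose a constant $\zeta\le1/2$ so small that
\begin{equation}
  (a+1)\left[\frac{4\zeta W}{\gamma^2}
  +\exp\!\left(qW\ln A-\frac{\gamma^2}{4\zeta W}\right)\right]\le\delta.
  \label{eq:zeta}
\end{equation}
In particular, the argument of the exponential is negative. Put
\[
  \lambda=\left(\frac{qW}{\rho P}\right)^{1/a},
  \qquad p=\lambda/\zeta,
\]
so that $pP=C_1P^{1-1/a}$ for a constant $C_1$. If $p>1$, take $R=[P]$ and the original weights; all the conclusions then hold with certainty. Assume $p\le1$, and sample $R$ at rate $p$. By~\eqref{eq:kernel-size}, every branch has $|Z_t|\le\rho P$ for $t\le a$.

For each branch, using its own sets $Z_t$, define
\[
  \widehat w(e)=\frac1{a+1}
  \sum_{\substack{0\le t\le a\\ e\text{ is $t$-good}}}
  w(e)\,p^{-|B_t(e)|}\,\mathbf 1[B_t(e)\subseteq R].
\]
Then $\E\widehat w(e)\le w(e)$. Let $\mathcal G_t$ be the set of $t$-good patterns, and let $\mathcal G_t(z)$ consist of those with $z\models e$. The score of the branch is
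\begin{equation}
  \Phi(z)=\frac1{a+1}\sum_{t=0}^aX_t(\mathcal G_t(z)).
  \label{eq:score-average}
\end{equation}

Consider first the branch for the claim $m_i$. By Lemma~\ref{lem:good} and~\eqref{eq:completeness}, the average of $w(\mathcal G_t(\Pi(m)))$ over $t$ is at least $\alpha'$. Applying~\eqref{eq:chebyshev} for each $t$ gives~\eqref{eq:score-true}, except with probability $(a+1)2\zeta W/\gamma^2$.

Now consider the branch for $1-m_i$, and fix $t\le a$. For $v\in\Sigma^{Z_t}$, let $z^v$ be $\Pi(m)$ with its symbols on $Z_t$ replaced by $v$. Soundness gives $w(\mathcal G_t(z^v))\le\beta$. Suppose that
\begin{align}
  X_t(\mathcal G_t)&\le w(\mathcal G_t)+\gamma,
  \label{eq:total}\\
  X_t(\mathcal G_t\setminus\mathcal G_t(z^v))
  &\ge w(\mathcal G_t\setminus\mathcal G_t(z^v))-\gamma
  \qquad\text{for all }v.
  \label{eq:complements}
\end{align}
Subtraction yields $X_t(\mathcal G_t(z^v))\le\beta+2\gamma$ for all $v$.

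The single event~\eqref{eq:total} fails with probability at most $2\zeta W/\gamma^2$. By~\eqref{eq:kernel-size} and~\eqref{eq:lower-tail}, the event~\eqref{eq:complements} fails with probability at most
\[
  \exp\!\left(\lambda^{-t}\left(qW\ln A-\frac{\gamma^2}{4\zeta W}\right)\right)
  \le\exp\!\left(qW\ln A-\frac{\gamma^2}{4\zeta W}\right).
\]
Finally, let $z$ agree with $\Pi(m)$ on $R$, and set $v=z|_{Z_t}$. The words $z$ and $z^v$ agree on $R\cup Z_t$. Only patterns with domain in $R\cup Z_t$ contribute to $X_t$, so
\[
  X_t(\mathcal G_t(z))=X_t(\mathcal G_t(z^v))\le\beta+2\gamma=\theta-\gamma.
\]
Averaging over $t$ proves~\eqref{eq:score-false}. The total failure probability is bounded by~\eqref{eq:zeta}.
\end{proof}

The word $z$ in~\eqref{eq:score-false} need not be close to $\Pi(m)$. This lets us use one word $z$ for all coordinates at once, even though the sets $Z_t$ of the different branches may together cover the whole proof.

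\section{Containers for common-test fibers}\label{sec:containers}

\begin{theorem}[Containers]\label{thm:containers}
For every fixed $0<\eps<1$ there are constants $c_1,C_2>0$ such that the following holds whenever $P^{1-1/a}\le c_1K$. There is a family $\mathcal C$ of subsets of $\bits^K$, depending only on $K$, $P$, and the fixed parameters, such that:
\begin{enumerate}[leftmargin=2.1em,label=\textup{(\alph*)}]
\item $\log|\mathcal C|\le C_2(K+P)\log P=C_2K\Lambda$;
\item every member of $\mathcal C$ has at most $2^{\eps K}$ elements; and
\item for every $P$-verifiable set $F$, some member of $\mathcal C$ contains at least half of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $0<\eta<1/2$ with $h_2(\eta)\le\eps/2$, and put $\xi=\gamma\eta/4$. Let $C_1$ be the constant of Lemma~\ref{lem:scores} for $\delta=\xi/6$. Set
\[
  c_1=\frac{\eps}{12C_1\log A},
  \qquad
  B=12W,
  \qquad
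  N=\left\lceil(B/\xi)^2(K+P)\ln(4A)\right\rceil.
\]

\emph{The family.}
A \emph{description} consists of a set $R\subseteq[P]$ with $|R|\log A\le\eps K/2$ and a multiset of $N$ entries. Each entry is a blank or a triple $(i,b,e)$, where $i\in[K]$, $b\in\bits$, and $e$ is a pattern. For $J\subseteq[K]$, $y\in\bits^K$, and $z\in\Sigma^P$, define
\[
  \Psi(J,y,z)=\frac{BK}N\,
  \#\{\text{entries }(i,b,e):\ i\in J,\ b=y_i,\ z\models e\},
\]
counting multiplicities. Call $(y,z)$ \emph{admissible} if
\begin{equation}
  \Psi(J,y,z)\ge\theta|J|-2\xi K
  \qquad\text{for all }J\subseteq[K].
  \label{eq:admissible}
\end{equation}
For each $v\in\Sigma^R$ that equals $z|_R$ for some admissible pair $(y,z)$, select the lexicographically first such pair. The container of the description is the union of the Hamming balls of radius $\eta K$ around the selected vectors $y$. Its size is at most $A^{|R|}2^{h_2(\eta)K}\le2^{\eps K}$, which proves~(b).

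There are $2KD+1$ possible entries, and $N\ge K$. The number of descriptions is therefore at most
\[
  2^P\binom{2KD+1+N}{N}\le2^P\bigl(\ee(2D+2)\bigr)^N.
\]
Since $N=O(K+P)$ and $\log D=O(\log P)$, this proves~(a).

\emph{Choosing the sample.}
Let $F$ be verifiable, with valid proofs $\Pi(m)$, and apply Lemma~\ref{lem:scores}. Let $I_m$ be the set of coordinates at which~\eqref{eq:score-true} or~\eqref{eq:score-false} fails for $m$. By Markov's inequality, for each $m\in F$, each of the conditions
\begin{equation}
  |R|\le6C_1P^{1-1/a},
  \qquad
  \sum_{i,b,e}\widehat w_{i,b}(e)\le BK,
  \qquad
  |I_m|\le\xi K
  \label{eq:three}
\end{equation}
fails with probability at most $1/6$. We can thus fix $R$ so that all three hold for at least half of the elements $m\in F$. The first gives $|R|\log A\le\eps K/2$.

\emph{Choosing the entries.}
Draw $N$ entries independently. Give $(i,b,e)$ probability $\widehat w_{i,b}(e)/(BK)$, and give the remaining probability to the blank. For fixed $J,y,z$, the quantity $\Psi(J,y,z)$ is $BK$ times an average of $N$ independent indicators, and its mean is $\sum_{i\in J}\Phi_{i,y_i}(z)$. By Hoeffding's inequality,
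\begin{equation}
  \Bigl|\Psi(J,y,z)-\sum_{i\in J}\Phi_{i,y_i}(z)\Bigr|\le\xi K
  \label{eq:sparsified}
\end{equation}
fails with probability at most $2\exp(-2N\xi^2/B^2)\le2(4A)^{-2(K+P)}$. There are only $4^KA^P$ triples $(J,y,z)$. Fix entries for which~\eqref{eq:sparsified} holds for all of them.

\emph{Containment.}
Let $m$ satisfy~\eqref{eq:three}. The scores are nonnegative, so~\eqref{eq:score-true} and~\eqref{eq:sparsified} give
\[
  \Psi(J,m,\Pi(m))\ge\theta|J\setminus I_m|-\xi K\ge\theta|J|-2\xi K
\]
for all $J$. Hence $(m,\Pi(m))$ is admissible, and some pair $(y,z)$ was selected for $v=\Pi(m)|_R$. Take
\[
  J=\{i\notin I_m:y_i\ne m_i\}.
\]
Since $z|_R=\Pi(m)|_R$, inequalities~\eqref{eq:admissible},~\eqref{eq:sparsified}, and~\eqref{eq:score-false} give
\[
  \theta|J|-2\xi K\le\Psi(J,y,z)\le(\theta-\gamma)|J|+\xi K.
\]
It follows that $|J|\le3\xi K/\gamma$. Therefore $\distH(y,m)\le|J|+|I_m|\le4\xi K/\gamma=\eta K$, and $m$ lies in the container. This proves~(c).
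\end{proof}

\section{Verifying every set of small rank}\label{sec:construction}

The construction gives each coordinate about $P/K$ private symbols. Shared tables let each private symbol account for about $\log P$ dimensions of the set, up to polylogarithmic factors in $P/K$.

\begin{theorem}[Small rank suffices]\label{thm:construction}
There are absolute constants $c_0,\kappa>0$, and for every $\beta>0$ an integer $q_0(\beta)$, with the following property. Suppose
\begin{equation}
  \beta>0,\qquad q\ge q_0(\beta),\qquad\rho\le1/256,\qquad P\le K^2.
  \label{eq:regime}
\end{equation}
Then every $F\subseteq\F_2^K$ of rank at most
\begin{equation}
  \Lambda^-=\frac{c_0\Lambda}{\log^\kappa(2+P/K)}
  \label{eq:Lambda-minus}
\end{equation}
is $P$-verifiable. The branches are nonadaptive and have perfect completeness.
\end{theorem}

\begin{proof}
We give a binary construction. Over a larger alphabet, use two symbols for $0$ and $1$, and read all others as $0$. Unused positions are filled with zeros. We construct a basic test that never rejects a true claim on the honest proof and rejects a false claim with probability at least $1/32$ on every word within distance $\rho P$. Repeating it $\lceil32\ln(1/\beta)\rceil$ times gives the theorem.

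The Hadamard table of a vector $x$ over $\F_2$ lists $\ell(x)$ for all linear forms $\ell$. To \emph{read} $\ell(x)$ from it, choose a uniform form $\ell'$ and add the entries at $\ell'$ and $\ell+\ell'$.

\emph{A code with short proofs.}
For $n\ge1$, let $\F$ be the field of order $2^\nu$ with $4n\le2^\nu<8n$. Fix $I\subseteq\F$ with $|I|=n$, and let $\Tr:\F\to\F_2$ be the trace. By the Gilbert--Varshamov bound, there is an injective $\F_2$-linear map $\operatorname{In}:\F\to\F_2^{O(\nu)}$ whose image has relative distance at least $1/4$. For $f\in\F[Y]$ of degree less than $2n$, put
\[
  \Enc(f)=(\operatorname{In}(f(y)))_{y\in\F}.
\]
Distinct such polynomials have encodings at relative distance at least $1/8$. For $b\in\bits$, define
\[
  \mathcal L_b=\Bigl\{\Enc(f):\deg f<2n,\ \Tr\sum_{y\in I}f(y)=b\Bigr\}.
\]
Membership in $\mathcal L_b$ has a circuit of size $O(n\log^{O(1)}(2n))$. It checks and decodes the inner blocks by linear algebra, checks the degree by fast interpolation~\cite[Chapter~10]{vzGG2013}, and computes the trace. Hence a word of $\mathcal L_b$ together with its PCP of proximity fits in $C_0n\log^\kappa(2n)$ bits, for absolute constants $C_0\ge6$ and $\kappa\ge1$.

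Put $T=P/K$, and choose
\[
  c_0=\frac1{48C_0},
  \qquad
  n=\left\lfloor\frac{T}{2C_0\log^\kappa(2+T)}\right\rfloor.
\]

\emph{The case $n=0$.}
Here $\Lambda^-\le c_0(1+2C_0)\log P\le\log P$. Represent $m\in F$ by its coordinate vector $x$ in a basis of the span of $F$. The Hadamard table of $x$ has length at most $P$. Store as many copies as fit; they occupy at least $P/2$ positions. The bit $m_i$ is a linear form in $x$. The test reads it from a random copy and compares it with the claim. Each of its two queries is uniform over the occupied positions, so the value read is wrong with probability at most $4\rho$.

\emph{Parameters when $n\ge1$.}
Since $P\le K^2$, we have $|\F|^2<64n^2\le T^2/2\le P/2$. Let $t\ge1$ be the largest integer with $|\F|^{t+1}\le P/2$. Then
\[
  t\nu\ge\tfrac13(t+2)\nu\ge\tfrac13\log(P/2)\ge\tfrac16\log P.
\]
Also $n\ge T/(4C_0\log^\kappa(2+T))$ and $T\ge1$. These inequalities give $nt\nu\ge\Lambda^-$.

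The functions $x:I\to\F^t$ form an $\F_2$-space of dimension $nt\nu$. Thus $F$ lies in the image of an $\F_2$-linear map from this space to $\F_2^K$. Choose a preimage $x$ for each $m\in F$. The trace pairing is nondegenerate, so there are functions $\ell_i:I\to\F^t$, independent of $m$, such that
\[
  m_i=\Tr\sum_{y\in I}\langle\ell_i(y),x(y)\rangle.
\]
Extend $x$ and each $\ell_i$ coordinatewise to polynomials of degree less than $n$ on $\F$. Then $f_i(Y)=\langle\ell_i(Y),x(Y)\rangle$ has degree less than $2n$, and $\Enc(f_i)\in\mathcal L_{m_i}$.

\emph{The proof word.}
For each $i$, a private block holds $\Enc(f_i)$ and its PCP of proximity for $\mathcal L_{m_i}$. By the choice of $n$, these blocks occupy at most $P/2$ positions in total.

The shared part holds, for every $y\in\F$, the Hadamard table of $x(y)\in\F^t\cong\F_2^{t\nu}$. One copy of this collection has length $|\F|^{t+1}\le P/2$. Store as many copies as fit in $P/2$ positions. They occupy at least $P/4$ positions.

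\emph{The basic test.}
For the claim $b$ at coordinate $i$, perform both of the following checks.
\begin{enumerate}[leftmargin=2.1em]
\item Run the proximity verifier for $\mathcal L_b$ on the $i$th private block.
\item Choose a uniform position of $\Enc(f_i)$. It is a bit of $\operatorname{In}(f_i(y))$ for a uniform $y\in\F$, and is therefore a known $\F_2$-linear form in $x(y)$. Read that form from the table for $y$ in a random copy of the shared part. Compare the result with the bit stored in the private block.
\end{enumerate}
The test is nonadaptive, makes $O(1)$ queries, and always accepts a true claim on the honest proof.

Suppose at most $\rho P$ symbols are changed and $b=1-m_i$. Each of the two shared queries is uniform over the shared part, so the value read is wrong with probability at most $8\rho$. If the word stored in place of $\Enc(f_i)$ is at relative distance at least $1/16$ from it, the second check rejects with probability at least $1/16-8\rho\ge1/32$. Otherwise that word is at relative distance more than $1/16$ from $\mathcal L_b$, and the first check rejects with probability at least $1/2$.
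\end{proof}

\begin{remark}[The number of containers]\label{rem:optimal}
Assume~\eqref{eq:regime}, let $K$ be large, and suppose $L=\lfloor\Lambda^-\rfloor\ge1$. Every set of $L$ vectors is verifiable. A uniformly random such set has half of its elements in a given set of size $2^{K/2}$ with probability at most $2^{L-KL/4}$. Any family satisfying (b) and (c) of Theorem~\ref{thm:containers} with $\eps=1/2$ therefore has $2^{\Omega(K\Lambda^-)}$ members. The exponent in (a) is optimal up to a factor $O(\log^\kappa(2+P/K))$.
\end{remark}

\section{Test-selection information for generic targets}\label{sec:generic}

We begin with checksums that are random linear functions of an arbitrary feature map.

\begin{lemma}[Rank of a fiber]\label{lem:rank}
Fix $0<\omega<1$. There are constants $c_1,C>0$ with the following property. Let $K=k+r$ with $r\ge\omega K$, and let $\varphi:\F_2^k\to\F_2^n$ be any map. For a uniformly random $r\times n$ matrix $G$, put
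\[
  \Omega_G=\{(u,G\varphi(u)):u\in\F_2^k\}.
\]
With probability at least $1-2^{-K}$, for all $P$ with $P^{1-1/a}\le c_1K$, every $P$-verifiable $F\subseteq\Omega_G$ satisfies
\begin{equation}
  \rank\{\varphi(u):(u,G\varphi(u))\in F\}\le C\Lambda.
  \label{eq:feature-rank}
\end{equation}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:containers} with $\eps=\omega/2$, and let $L=\lceil2(C_2+1)\Lambda/\omega\rceil$. Call points $(u_j,v_j)$ \emph{independent} if the vectors $\varphi(u_j)$ are linearly independent.

Suppose the rank in~\eqref{eq:feature-rank} is at least $2L$. Choose $2L$ independent points of $F$. They form a verifiable set, so some container includes $L$ of them.

The containers do not depend on $G$. For any fixed $L$ independent points, the vectors $G\varphi(u_j)$ are mutually independent and uniform. All $L$ points thus lie in $\Omega_G$ with probability $2^{-rL}$. A union bound over containers and over $L$-tuples in each gives probability at most
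\[
  2^{C_2K\Lambda}\,2^{\omega KL/2}\,2^{-\omega KL}
  \le2^{-K\Lambda}\le2^{-K-P}.
\]
Sum over $P\ge2$. Since $\Lambda\ge1$, we have $2L\le C\Lambda$ for a constant $C$.
\end{proof}

For $d\ge1$, let $\Jinv_d(x)$ be the largest $j\ge0$ with $\Bbin_j(d)\le x$, and set $\Jinv_d(x)=0$ for $x<1$. For $x\ge2$, we have $\Jinv_d(x)=\Theta(x^{1/d})$ when $d$ is fixed, and $\Jinv_d(x)=\lfloor\log x\rfloor$ when $d\ge\log x$.

\begin{theorem}[Deficit of a generic target]\label{thm:main}
Fix $0<\omega<1$, and let $c_1,C$ be as in Lemma~\ref{lem:rank}. Let $K=k+r$ with $r\ge\omega K$, and let $1\le d\le k$. Choose $g:\F_2^k\to\F_2^r$ uniformly among the polynomial maps of degree at most $d$, and put $M=(U_k,g(U_k))$.
\begin{enumerate}[leftmargin=2.1em,label=\textup{(\alph*)}]
\item With probability at least $1-2^{-K}$, for all $P$ with $P^{1-1/a}\le c_1K$, every common-test fiber of every scheme for $M$ has rank at most $C\Lambda$, and
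\begin{equation}
  \Delta_P(M)\le\Jinv_d(C\Lambda)+1.
  \label{eq:main-upper}
\end{equation}
\item Under~\eqref{eq:regime}, for every choice of $g$,
\begin{equation}
  \Delta_P(M)\ge\min\{k,\Jinv_d(\Lambda^-)\}.
  \label{eq:main-lower}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\varphi(u)$ list the multilinear monomials of degree at most $d$. Then $g=G\varphi$ for a uniform matrix $G$, and Lemma~\ref{lem:rank} applies. Since $(u,g(u))$ is a linear function of $\varphi(u)$, every verifiable $F\subseteq\supp(M)$ has rank at most $C\Lambda$.

If $|F|\ge2^j$, then the projection of $F$ to its first $k$ coordinates also has at least $2^j$ elements. The rank in~\eqref{eq:feature-rank} is the dimension of the space of polynomials of degree at most $d$ on this projection. By the quoted bound it is at least $\Bbin_j(d)$, so $j\le\Jinv_d(C\Lambda)$. Now use~\eqref{eq:max-fiber}.

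For (b), let $j$ be the right-hand side of~\eqref{eq:main-lower}; we may assume $j\ge1$. Partition $\supp(M)$ by the values of the first $k-j$ coordinates. On each part, all $K$ coordinates are polynomials of degree at most $d$ in the $j$ free bits. The part therefore has rank at most $\Bbin_j(d)\le\Lambda^-$ and is verifiable by Theorem~\ref{thm:construction}. The resulting scheme has $H(M\mid S)\ge j$.
\end{proof}

For $d=1$, the support of $M$ is a translate of a random systematic linear code, and translation preserves the deficit. For $d=k$, the map $g$ is a uniformly random function.

\begin{corollary}[Near-linear proofs]\label{cor:near-linear}
Fix $0<\omega<1/2$ and $c\ge0$, and assume the conditions on $\beta,q,\rho$ in~\eqref{eq:regime}. Let $M$ be as in Theorem~\ref{thm:main}, with $k,r\ge\omega K$, and let $P=\lfloor K(\log K)^c\rfloor$. For large $K$, the following hold with probability at least $1-2^{-K}$. If $d$ is fixed, then
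\begin{equation}
  \Omega\!\left(\frac{(\log K)^{(c+1)/d}}{(\log\log K)^{\kappa/d}}\right)
  \le\Delta_P(M)\le O\bigl((\log K)^{(c+1)/d}\bigr).
  \label{eq:near-linear-d}
\end{equation}
If $d=k$, then
\begin{equation}
  (c+1)\log\log K-O(\log\log\log K)\le\Delta_P(M)\le(c+1)\log\log K+O(1).
  \label{eq:near-linear-k}
\end{equation}
For $c=0$, the two values are $\Theta((\log K)^{1/d})$ and $\log\log K\pm O(1)$.
\end{corollary}

\begin{proof}
Here $\Lambda=\Theta((\log K)^{c+1})$ and $\log(2+P/K)=O(\log\log K)$. The latter quantity is constant when $c=0$. Substitute in Theorem~\ref{thm:main}.
\end{proof}

The same substitution at $P=\lfloor K^{1+x}\rfloor$, for fixed $0<x<1/(a-1)$, gives $K^{x/d+o(1)}$ for fixed $d$ and $(x+o(1))\log K$ for $d=k$.

\begin{proposition}[The smallest deficit]\label{prop:hardest}
Assume~\eqref{eq:regime} and $L=\lfloor\Lambda^-\rfloor\ge1$. Every $M$ of min-entropy at least $\log L$ satisfies $\Delta_P(M)\ge\log L-1$.
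\end{proposition}

\begin{proof}
Order $\supp(M)$ by nonincreasing probability and cut it into consecutive groups of size $L$, the last possibly smaller. Every group is verifiable by Theorem~\ref{thm:construction}. Let $p_j$ be the largest probability in group $j$. Then $Lp_{j+1}$ is at most the total probability of group $j$, and $p_1\le1/L$. Hence $\sum_jp_j\le2/L$. This sum is the best probability of guessing $M$ from its group, so Jensen's inequality gives $H(M\mid S)\ge\log(L/2)$.
\end{proof}

Where both Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:hardest} apply, an unrestricted random checksum thus minimizes the deficit among such targets, up to $O(\log\log(4+P/K))$ bits.

We finish with data structures. For a $K\times L$ matrix $B$ over $\F_2$, a \emph{relaxed data structure} of length $P$ encodes each $x\in\F_2^L$ in $P$ bits. Given $i\in[K]$, its decoder makes at most $q$ adaptive probes and outputs a bit or $\bot$. It must output $(Bx)_i$ with probability at least $2/3$ on the encoding of $x$. It may output the opposite bit with probability at most $1/3$ on every word within distance $\rho P$ of that encoding. These requirements are part of the definition in~\cite[Definition~1]{CGW2010}.

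\begin{corollary}[Space for a random linear map]\label{cor:data}
Fix $q\ge1$ and $0<\rho<1$. There are constants $c_3,C_3>0$ such that, if $C_3\log K\le L\le K$ and $B$ is uniformly random, then with probability $1-2^{-\Omega(K)}$ every relaxed data structure for $B$ has
\begin{equation}
  P\ge c_3\min\left\{\frac{KL}{\log K},\ K^{1+1/(2q-1)}\right\}.
  \label{eq:data}
\end{equation}
\end{corollary}

\begin{proof}
Take $\alpha=2/3$ and $\beta=1/3$, so that $a=2q$. A relaxed data structure makes the set of columns of $B$ verifiable: use the encodings of the unit vectors as proofs, and accept a claim when the decoder outputs it. The columns are distinct with probability at least $1-K^22^{-K}$. In that case their proofs are distinct too, so $P\ge2$ for large $K$.

Fix $P\ge2$ below the bound in~\eqref{eq:data}. For small $c_3$, we have $P\le K^2$, and Theorem~\ref{thm:containers} applies with $\eps=1/2$. The probability that some container includes at least $L/2$ columns is at most $2^{C_2K\Lambda+L-KL/4}$. Moreover,
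\[
  \Lambda\le2(1+P/K)\log K\le(2/C_3+2c_3)L.
\]
Choose the constants so that $C_2\Lambda\le L/8$. The probability is then at most $2^{L-KL/8}$. Sum over the at most $K^2$ values of $P$.
\end{proof}

\section{Boundary examples, scope, and open directions}\label{sec:scope}

\subsection{The role of the hypotheses}

A positive radius is essential. At $\rho=0$, the proof $\Pi(m)=m$ verifies the whole cube with one query and $P=K$. The redundancy of the target and the restriction on $P$ are also needed.

\begin{example}[Uniform targets and longer proofs]\label{ex:uniform}
For every $\eta>0$, there is a binary RLDC of length $O(j^{1+\eta})$ for $j$-bit messages, with constant query complexity, constant radius, and perfect completeness~\cite{BGHSV2006}. Encode $j$ coordinates of the target in this code, repeat the encoding to fill the proof, and let the profile specify the other coordinates. For suitable $q$ and $\rho$, this gives $\Delta_K(U_K)=\Omega(K^{1/(1+\eta)})$. At length $O(K^{1+\eta})$ one can take $j=K$, and then $\Delta_P(M)=H(M)$ for every $M$.
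\end{example}

A target with nearly minimal deficit need not have an exponentially long description.

\begin{example}[An efficiently samplable target]\label{ex:samplable}
In Lemma~\ref{lem:rank}, identify $\F_2^k$ with $\F_{2^k}$ and take $\varphi(u)=(1,u,\ldots,u^t)$, where $t=\lceil C\Lambda\rceil$. By the Vandermonde determinant, any $t+1$ or fewer distinct inputs have linearly independent features. With probability at least $1-2^{-K}$, every fiber at this length $P$ therefore has at most $C\Lambda$ elements. Given the matrix $G$, which has $O(K^2\Lambda)$ entries, the target can be sampled in time polynomial in $K$ and $\Lambda$.
\end{example}

\subsection{Parameter regimes and limitations}

\begin{table}[H]
\centering
\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}Xlll@{}}
\toprule
Checksum & $P=K$ & $P=K(\log K)^c$ & $P=K^{1+x}$\\
\midrule
Random linear
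& $\Theta(\log K)$ & $(\log K)^{c+1-o(1)}$ & $K^{x+o(1)}$\\[0.3em]
Random of fixed degree $d$
& $\Theta((\log K)^{1/d})$ & $(\log K)^{(c+1)/d-o(1)}$ & $K^{x/d+o(1)}$\\[0.3em]
Random function
& $\log\log K\pm O(1)$ & $(c+1+o(1))\log\log K$ & $(x+o(1))\log K$\\
\bottomrule
\end{tabularx}
\caption{The deficit at a fixed rate in $(0,1)$, with high probability, for $0<x<1/(a-1)$. The upper bounds hold for all fixed parameters. The matching lower bounds assume~\eqref{eq:regime}.}
\label{tab:regimes}
\end{table}

The necessary and sufficient rank conditions differ by a factor $O(\log^\kappa(2+P/K))$, which we have not removed. The constants in the container theorem depend polynomially on $A^q$, so we make no claim for growing alphabets or query counts. Beyond $P=\Theta(K^{a/(a-1)})$ the container theorem does not apply, although Theorem~\ref{thm:first-count} still covers unrestricted checksums. All targets shown here to have small deficit are chosen at random.

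\subsection{Open directions}

\begin{enumerate}[leftmargin=2.1em]
\item \textbf{The exact rank threshold.} Is every set of rank at most a small constant times $\Lambda$ verifiable with a constant number of queries? The loss in Theorem~\ref{thm:construction} comes from the field size and from the PCP of proximity in each private block.

\item \textbf{Explicit targets.} Is there an explicit linear code of constant rate whose deficit at $P=K$ is $K^{o(1)}$ for all fixed parameters? Composing a noiseless data structure with an RLDC shows that its subcodes of dimension $K^{0.01}$ would have no constant-probe data structure of size $K^{0.9}$. An answer would thus give explicit static data-structure lower bounds.

\item \textbf{Few queries.} Our upper bounds on the deficit hold for every $q$, whereas the construction needs $q\ge q_0(\beta)$. What is the least number of queries at which a random linear code has deficit $K^{x+o(1)}$ for $P=K^{1+x}$ and small $x>0$?
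\end{enumerate}

\end{document}
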